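# Optimism Is Almost Player-optimal for Bandit Learning in Random Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to learn in a matching market is to run the Gale-Shapley algorithm on upper confidence bounds (UCB-GS). This algorithm can miss the player-optimal stable matching, and in general markets its regret has been bounded only against the player-pessimal one. Kong and Li (2023) reach the optimal matching by scheduling exploration instead. We ask how much optimism actually loses. We show that UCB-GS can settle only on stable matchings in which some matched arm is wanted by no other player, and that this condition is very restrictive. In a uniformly random market with $N$ players and $N$ arms, all but $(1+o(1))N\log\log N/\log N$ players have $O(\log T)$ player-optimal stable regret, for every choice of mean rewards consistent with the rankings. The pessimal bound gives this conclusion for only $o(N)$ players. Our count is sharp, including its constant: one nearly indifferent player can inflict linear regret on that many others. When only the players' rankings are random and the arms' rankings are arbitrary, UCB-GS secures average rank $O(\log^3N)$, whereas the pessimal matching can have average rank about $N/2$.

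## 1 Introduction

Two-sided matching markets describe how employers meet workers and how students meet schools, and stability is their standard notion of equilibrium (Gale and Shapley, 1962). On online platforms, one side often has to discover its preferences by being matched. Liu et al. (2020) model this as a bandit problem in which $N$ players learn their mean rewards from $K$ arms over $T$ rounds.

They propose a direct algorithm. Every player ranks the arms by upper confidence bounds, and the platform runs Gale-Shapley (GS) on these rankings. We call it UCB-GS. It has logarithmic regret against the player-pessimal stable matching, but a three-player example shows that it can remain there forever. Kong and Li (2023) attribute this to the fact that a high index does not secure a sample. Their explore-then-Gale-Shapley algorithm (ETGS) schedules the samples and competes with the player-optimal matching.

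The two benchmarks can be far apart. In a uniformly random market with $N=K$, the players' average rank is about $\log N$ in the optimal matching and $N/\log N$ in the pessimal one (Pittel, 1989). Almost every player has several stable arms (Knuth et al., 1990). This leaves a basic question: *where between the two extremes does optimism stop, and how many players does it fail?*

### 1.1 Our Contributions

Our starting point is Lemma 3 of Kong and Li (2023): GS ends as soon as $N$ distinct arms have received proposals. They use it to limit what ETGS must learn. It also implies that the last of these arms receives a single proposal, whatever rankings are submitted. Under optimism, a player eventually proposes to every arm that it truly prefers to its own. So UCB-GS can settle only on a stable matching in which some matched arm is wanted by no other player. We call such matchings *rooted*, and our main work is to show that they lie near the player-optimal one.

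**Theorem 1 (informal).** *UCB-GS has the following properties.*

1. *In a uniformly random market with $N=K$, with high probability all but $(1+o(1))N\log\log N/\log N$ players have $O(\log T)$ player-optimal regret for all consistent mean rewards. For some consistent mean rewards, asymptotically that many have linear regret.*
2. *With random player rankings and arbitrary arm rankings, every player has $O(\log T)$ regret against a benchmark of expected average rank $O(\log^3N)$.*
3. *For fixed arm rankings, all players have sublinear player-optimal regret for all mean rewards if and only if those rankings are acyclic in the sense of Ergin (2002).*

Thus any arm rankings with a cycle admit a bad instance, while no arm rankings make the average instance bad. Table 1 compares these results with earlier guarantees. We improve the benchmark that UCB-GS attains, and leave its known rate unchanged.

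**Table 1.** Guarantees for UCB-GS, with ETGS for reference. Every row has regret logarithmic in $T$.

| | Algorithm | Market | Benchmark |
|---|---|---|---|
| Kong and Li (2023) | ETGS | any | optimal |
| Liu et al. (2020) | UCB-GS | any | pessimal |
| Kong et al. (2024) | UCB-GS | $\alpha$-condition | the unique stable matching |
| Theorem 2 | UCB-GS | any | worst rooted stable arm |
| Theorem 3 | UCB-GS | acyclic arm rankings | optimal |
| Theorem 4 | UCB-GS | random players, arbitrary arms | average rank $O(\log^3N)$ |
| Theorem 5 | UCB-GS | uniformly random, $N=K$ | optimal for $(1-o(1))N$ players |

## 2 Related Work

Bandit learning in matching markets goes back to Das and Kamenica (2005). Player-optimal regret $O(K\log T/\Delta^2)$ in general decentralized markets is due to Zhang et al. (2022) and Kong and Li (2023). Kong et al. (2024) obtain $O(N^2\log T/\Delta^2+K\log T/\Delta)$. These algorithms all use designed exploration.

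The closest work to ours is Liu et al. (2020). Lemma 2 uses their counting argument, and Lemma 3 develops their Example 6 into a lower bound for arbitrary markets. Athanasopoulos et al. (2025) give a related example of a learner trapped at the pessimal matching. We know of no earlier estimate of the number of players affected.

Arms that no other player wants are called under-demanded in school choice (Tang and Yu, 2014). Ortega et al. (2024) discuss their number in random markets. That a rejected proposal can harm third parties underlies Ergin (2002) and Kesten (2010).

Our probabilistic tools come from the study of random markets. Proposals with replacement are due to Wilson (1972) and Knuth (1976). Racing a rejection chain against an unpopular arm follows Immorlica and Mahdian (2005). The walk in Section 5.4 is a version of the procedure of Ashlagi et al. (2017), who show that one extra arm nearly collapses the set of stable matchings; see also Cai and Thomas (2022). A root plays a similar role in a balanced market, but it is selected adaptively from many candidates, which produces the factor $\log\log N$. Those analyses of all stable matchings take both sides to be random, while Theorem 4 allows arbitrary arm rankings. Kupfer (2026) studies the effect of one strategic agent on the receiving side. Our lower bound concerns one sincere learner on the proposing side.

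## 3 Preliminaries

There are players $i\in[N]$ and arms $j\in[K]$, with $2\le N\le K$. Player $i$ ranks the arms by distinct unknown means $\mu_{i,j}\in[0,1]$. Arm $j$ ranks the players by distinct scores $\pi_{j,i}$ and prefers any player to being unmatched. A *market* is the collection of these rankings, and $\mu$ *realizes* a market if it induces the players' rankings.

A matching $m$ gives each player $i$ a distinct arm $m_i$. A player and an arm *block* $m$ if each strictly prefers the other to its assignment. The matching is *stable* if no pair blocks it. Player-proposing GS, with proposals in any order, returns the stable matching $m^*$ that is best for every player.

In round $t$, player $i$ is matched to an arm $A_i(t)$ and receives an independent 1-subgaussian reward $X_i(t)$ with mean $\mu_{i,A_i(t)}$. For $T\ge3$, its player-optimal stable regret is
$$Reg_i(T)=T\mu_{i,m_i^*}-\mathbb E\Big[\sum_{t=1}^T X_i(t)\Big].$$
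Regret is always computed for a fixed market and fixed means. Logarithms are natural, $H_N=\sum_{k\le N}1/k$, and "with high probability" means with probability tending to one as $N\to\infty$.

**Random rankings.** To generate uniform player rankings, give each player an independent infinite sequence of uniform arms, and rank the arms by first appearance. A *draw* reveals the next term of one player's sequence. If each drawer is chosen from past information, the drawn arms are independent and uniform. A player prefers every arm it has drawn to every arm it has not.

**GS with thresholds.** Each arm has a threshold $c_j$, initially $-\infty$. A free player $q$ draws an arm $j$. If $\pi_{j,q}>c_j$, then $j$ holds $q$, frees its previous holder, and sets $c_j=\pi_{j,q}$. Otherwise $q$ stays free. Repeated proposals are rejected, so this process is GS. It ends when the $N$-th distinct arm is drawn.

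## 4 Algorithm

We study the algorithm of Liu et al. (2020) with the index of Kong and Li (2023). Let $T_{i,j}$ be the number of rewards that $i$ has received from $j$, and let $\hat\mu_{i,j}$ be their average. Set
$$\mathrm{UCB}_{i,j}=\hat\mu_{i,j}+\sqrt{6\log T/T_{i,j}},$$
with value $\infty$ when $T_{i,j}=0$.

> **Algorithm 1: UCB-GS.** For $t=1,\dots,T$:
> 1. Each player submits the arms in decreasing order of UCB, breaking ties by label.
> 2. Player-proposing GS on the submitted rankings gives the matching $A(t)$.
> 3. Each player receives its reward and updates its statistics.

**A decentralized version.** Suppose, as Kong and Li do, that players see the accepted pairs and may abstain. They can then proceed in epochs. An epoch starts by running GS, one step per round, until everyone is matched. This takes at most $N^2$ rounds. The players then repeat the matching, and only these repetitions are counted in $T_{i,j}$.

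Each index is computed from the first $2^{\lfloor\log_2T_{i,j}\rfloor}$ counted rewards. A player whose count reaches a power of two abstains for one uncounted round, which starts a new epoch. There are $O(NK\log T)$ epochs and so $O(N^3K\log T)$ uncounted rounds. Every counted round plays the GS outcome for the current indices, and Lemma 1 covers both versions. All our regret bounds therefore carry over with this additive term.

## 5 Theoretical Analysis

**Definition 1.** A *root* of a matching is a matched arm that no player strictly prefers to its own arm. A stable matching with a root is *rooted*. Let $m_i^\flat$ be the worst arm that $i$ receives in any rooted stable matching. The set of *vulnerable* players is
$$V=\{i: m_i^\flat\ne m_i^*\}.$$
Let $\Delta_i$ be the smallest gap among the best $\min(N+1,K)$ means of player $i$, and let $\Delta=\min_i\Delta_i$.

The last arm proposed to in GS is a root of $m^*$, so $m_i^\flat$ is well defined. Both $m_i^\flat$ and $V$ depend only on the rankings.

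**Theorem 2.** *In every market, UCB-GS satisfies, for each player $i$,*
$$T\mu_{i,m_i^\flat}-\mathbb E\Big[\sum_{t=1}^T X_i(t)\Big]\le R(T):=NK\Big(\frac{40\log T}{\Delta^2}+3\Big).$$
*In particular, $Reg_i(T)\le R(T)$ for all $i\notin V$.*

Arm rankings have a *cycle* if there are arms $a,b$ and distinct players $p,h,q$ with $\pi_{a,p}>\pi_{a,h}>\pi_{a,q}$ and $\pi_{b,q}>\pi_{b,p}$.

**Theorem 3.** *If the arm rankings have no cycle, then $Reg_i(T)\le R(T)$ for every player and all means. If they have a cycle, then for some means a player has regret $\Omega(T)$.*

**Theorem 4.** *Fix any arm rankings, and let the player rankings be independent and uniform. Then*
$$\mathbb E\Big[\frac1N\sum_i \operatorname{rank}_i(m_i^\flat)\Big]\le10H_N^3 .$$
*If $K>N$, even the player-pessimal stable matching has expected average rank at most $4H_N^2$.*

For example, let the means be independent and uniform on $[0,1]$. Order statistics are independent of rankings, so the benchmark of Theorem 2 has expected average reward at least $1-10H_N^3/(K+1)$. If $N=K$ and the arms have distinct favorite players, the pessimal matching gives each arm its favorite. Its expected average reward is only $1/2$.

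**Theorem 5.** *Let $N=K$, let all rankings be independent and uniform, and put $f=N\log\log N/\log N$. Then $|V|/f\to1$ in probability. Moreover, with high probability there are means realizing the market under which $(1-o(1))f$ players simultaneously have $Reg_i(T)=\Omega(T)$.*

The quantity $f$ comes from coupon collecting. GS ends once every arm has been drawn, after about $N\log N$ draws. Worse stable matchings require further draws. A root survives only until every arm has been drawn twice, which takes about $N\log\log N$ more. Each of these draws succeeds with probability about $1/\log N$.

### 5.1 Proof of Theorem 2

Let $\mathcal F$ be the event that, for some $i,j$ and $n\le T$, the average of the first $n$ rewards of $(i,j)$ differs from $\mu_{i,j}$ by more than $2\sqrt{\log T/n}$. Call player $i$ *faithful* in round $t$ if every arm that it truly prefers to $A_i(t)$ is above $A_i(t)$ in its submitted ranking.

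*Proof of Theorem 2.* By Lemma 2, player $i$ earns mean reward at least $\mu_{i,m_i^\flat}$ whenever all players are faithful. Outside $\mathcal F$, there are at most $NK(40\log T/\Delta^2+1)$ other rounds, each costing at most one. By Lemma 1, $\mathcal F$ contributes at most $2NK$. ∎

**Lemma 1.** *We have $\mathbb P(\mathcal F)\le2NK/T$. Outside $\mathcal F$, at all times,*
$$\sqrt{\frac{\log T}{5T_{i,j}}}\le \mathrm{UCB}_{i,j}-\mu_{i,j}\le\sqrt{\frac{40\log T}{T_{i,j}}}.\tag{1}$$

*Proof.* The subgaussian tail bound gives failure probability at most $2T^{-2}$ for each of the $NKT$ triples $(i,j,n)$. Outside $\mathcal F$, an index built from $n$ rewards exceeds the mean by between $\sqrt6-2$ and $\sqrt6+2$ times $\sqrt{\log T/n}$. In both versions of the algorithm, $T_{i,j}/2\le n\le T_{i,j}$. Finally, $(\sqrt6-2)^2>1/5$ and $(\sqrt6+2)^2<20$. ∎

**Lemma 2.** *A faithful player belongs to no blocking pair of $A(t)$. If all players are faithful, $A(t)$ is a rooted stable matching. Outside $\mathcal F$, player $i$ is unfaithful in at most $K(40\log T/\Delta_i^2+1)$ rounds.*

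*Proof.* A blocking pair with a faithful player would also block under the submitted rankings, which is impossible. Now run GS one proposal at a time. The last arm proposed to receives only one proposal, so nobody submitted it above their own arm. If everyone is faithful, it is a root.

Let $i$ be unfaithful and let $j=A_i(t)$. We claim that some arm $j'$ submitted below $j$ has $\mu_{i,j'}\ge\mu_{i,j}+\Delta_i$. If $j$ is among the true best $N$ arms, any arm witnessing unfaithfulness will do. Otherwise, note that $j$ is among the first $N$ submitted arms, because GS reaches only $N$ arms. So one of the true best $N$ arms was submitted below $j$, and we take it as $j'$.

Hence $\mathrm{UCB}_{i,j}\ge \mathrm{UCB}_{i,j'}\ge\mu_{i,j}+\Delta_i$, and (1) gives $T_{i,j}\le40\log T/\Delta_i^2$. The round increases $T_{i,j}$, so summing over $j$ completes the proof. ∎

### 5.2 Proof of Theorem 3

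Call arm $j$ *closed* to player $h$ if every matching with $m_h=j$ has a blocking pair whose player is not $h$. Let $M^h$ be the set of stable matchings in which every arm closed to $h$ strictly prefers its partner to $h$.

*Proof of Theorem 3.* Suppose there is no cycle, and consider a round in which all players are faithful. Then $A(t)$ is stable. Each player with $A_i(t)\neq m_i^*$ therefore prefers $m_i^*$, and submitted it above $A_i(t)$. By Lemma 13, $A(t)$ is Pareto efficient for the submitted rankings, so $A(t)=m^*$. The other rounds are counted as in Theorem 2.

Now take a cycle $a,b,p,h,q$. Let $p$ rank $b$ first and $a$ second, and let $q$ rank $a$ first and $b$ second. Give the other players distinct first choices outside $\{a,b\}$. Then $m^*$ assigns everyone their first choice.

Exchanging the arms of $p$ and $q$ gives another stable matching, in which the arm of $h$ is a root. By Lemma 4, $a$ is closed to $h$. Since $a$ prefers $h$ to $q$, no matching in $M^h$ gives $a$ to $q$. Lemma 3 now gives $q$ linear regret. ∎

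The next two lemmas apply to every market, and we use them again for Theorem 5.

**Lemma 3.** *For every market and player $h$, there are realizing means, independent of $T$, with the following property. Every player $i$ with $m_i\ne m_i^*$ for all $m\in M^h$ has $Reg_i(T)=\Omega(T)$.*

*Proof.* Put $\eta=\frac12(205NK^3)^{-1/2}$. Following the prescribed rankings, space the means of $h$ by $\eta/K$ and those of every other player by $1/K$. Work outside $\mathcal F$.

By Lemma 2, $h$ receives a closed arm only when another player is unfaithful. This happens at most $41NK^3\log T$ times. By the left side of (1), every closed arm $j$ always has
$$\mathrm{UCB}_{h,j}\ge\mu_{h,j}+2\eta .$$
By the right side of (1), in all but $K(40\log T/\eta^2+1)$ rounds, the arm that $h$ receives has index at most $\eta$ above its mean. All means of $h$ differ by less than $\eta$. In these rounds, $h$ therefore submits every closed arm above the arm it receives. So each closed arm has a partner that it prefers to $h$.

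Discard also the $O(\log T)$ rounds with an unfaithful player. In all remaining rounds $A(t)\in M^h$, and player $i$ loses at least $\eta/K$. The discarded rounds and $\mathcal F$ change the regret by $O(\log T)$, with constants depending only on $N$ and $K$. ∎

**Lemma 4.** *Let $m$ be stable and let $m_h$ be a root. Every arm that strictly prefers its partner in $m$ to $h$ is closed to $h$.*

*Proof.* Let $j$ be such an arm. Suppose $m'_h=j$ and every blocking pair of $m'$ involves $h$. Move $j$ to the top of the ranking of $h$. In the new market both $m$ and $m'$ are stable, and $m_h$ is still a root of $m$.

Let $P$ be the set of players who strictly prefer $m'$ to $m$. Then $h\in P$. By Lemma 11, $m_h=m'_q$ for some $q\in P$. Thus $q$ prefers the root $m_h$ to $m_q$, a contradiction. ∎

### 5.3 Proof of Theorem 4

Let $\mathcal M$ be the set of rooted stable matchings if $K=N$, and of all stable matchings if $K>N$. Let $r_i$ be the rank of the worst arm of $i$ in $\mathcal M$.

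Fix $i$. Run GS with thresholds on the other $N-1$ players, and call the resulting history $\mathcal G_i$. Let
$$B=\{j:c_j<\pi_{j,i}\},\qquad b_i=|B|,$$
and let $\rho_i$ count the arms drawn exactly once. List $B$ as $j_1,j_2,\dots$ in the order of $i$'s preference. By Lemma 5, every stable arm of $i$ lies in $B$. For $s\ge1$, let $E_s$ be the event that some matching in $\mathcal M$ gives $i$ an arm below $j_s$.

*Proof of Theorem 4.* Put $g_0=\operatorname{rank}_i(j_1)$ and $g_s=\operatorname{rank}_i(j_{s+1})-\operatorname{rank}_i(j_s)$. Then
$$r_i=g_0+\sum_{s=1}^{b_i-1}g_s\mathbf 1\{E_s\}.$$
Given $\mathcal G_i$, the ranking of $i$ is uniform, so each $g_s$ has mean $(K+1)/(b_i+1)$. Lemma 6 gives
$$\mathbb E[r_i\mid\mathcal G_i]\le\kappa_iH_N\frac{K+1}{b_i+1},\qquad
\kappa_i=\begin{cases}4,&K>N,\\2(\rho_i+H_N),&K=N.\end{cases}\tag{2}$$

Let $D_i$ be the position at which $m_i^*$ first appears in the sequence of $i$. This is its number of draws in any complete run of GS. Put $\tau=\sum_iD_i$. Since $D_i\ge g_0$,
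$$\sum_i\mathbb E\frac{K+1}{b_i+1}\le\mathbb E\tau=\sum_{k=0}^{N-1}\frac K{K-k}\le NH_N.\tag{3}$$
For $K>N$, (2) and (3) give $\sum_i\mathbb Er_i\le4NH_N^2$. For $K=N$, together with Lemma 7 they give
$$\sum_i\mathbb Er_i\le2H_N\big(4NH_N^2+NH_N^2\big)=10NH_N^3.\qquad∎$$

Say that a state of the threshold process *respects* a stable matching $m$ if each player $q$ satisfies one of two conditions:

- $q$ is held by $m_q$; or
- $q$ has not drawn $m_q$, and $c_{m_q}<\pi_{m_q,q}$.

The initial state respects every stable matching.

**Lemma 5.** *A draw by a free player preserves respect for $m$. As long as all states respect $m$, only arms matched in $m$ are drawn, and each root of $m$ is drawn at most once.*

*Proof.* A free player $q$ has not drawn $m_q$, so it draws either $m_q$ or a better arm $j$. In the first case it is accepted, and any player it evicts has a different arm in $m$. In the second case, stability gives $j$ a partner $q'$ in $m$ with $\pi_{j,q'}>\pi_{j,q}$. So $q$ can neither evict $q'$ nor raise $c_j$ to $\pi_{j,q'}$.

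It follows that a root can be drawn only by its partner in $m$, who never draws afterwards. ∎

**Lemma 6.** *The event $E_s$ is impossible for $s\ge N$. For $s<N$, its probability given $\mathcal G_i$ and the ranking of $i$ is at most $\kappa_i/(s+1)$.*

*Proof.* Put $J=\{j_1,\dots,j_s\}$. For each $j\in J$, free its holder and raise $c_j$ to $\pi_{j,i}$. Then resume the process without $i$. If it stops, extend its draws by independent uniform arms.

Suppose $m$ witnesses $E_s$. By stability, each $j\in J$ has a partner in $m$ with score above $\pi_{j,i}$. In particular $s\le N-1$. That partner was not holding $j$, because the old threshold was below $\pi_{j,i}$. So the modified state still respects $m$.

By Lemma 5, no player draws beyond its arm in $m$, and the process stops. At that point $N-1$ of the $N$ arms matched in $m$ hold a player. Hence at least $s-1$ arms of $J$ were drawn after the modification.

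Fix an arm $z\notin J$. While $k$ arms of $J$ have yet to appear, the next one arrives with no intervening $z$ with probability $k/(k+1)$. It arrives with exactly one intervening $z$ with probability $k/(k+1)^2$. So $s-1$ arms of $J$ appear before the first $z$ with probability
$$\prod_{k=2}^s\frac k{k+1}=\frac2{s+1},$$
and before the second $z$ with probability
$$\frac2{s+1}\Big(1+\sum_{k=2}^s\frac1{k+1}\Big)\le\frac{2H_N}{s+1}.$$

If $K=N$, a root of $m$ lies outside $J$ and is drawn at most once in total. It is either one of the $\rho_i$ arms drawn once in $\mathcal G_i$, or the unique undrawn arm. A union bound gives $2(\rho_i+H_N)/(s+1)$.

If $K>N$, fix two arms undrawn in $\mathcal G_i$. The $N-1$ drawn arms are all matched in $m$, so one of the two is unmatched in $m$. It lies outside $J$ and is never drawn. A union bound gives $4/(s+1)$. ∎

**Lemma 7.** *If $K=N$, then $\sum_i\mathbb E[\rho_i(N+1)/(b_i+1)]\le4NH_N^2$.*

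*Proof.* Let $\rho$ count the arms drawn exactly once in a complete run of GS. Like the $D_i$, it does not depend on the order of proposals.

Complete the run from $\mathcal G_i$ by letting $i$ enter. It ends when the undrawn arm $z_0\in B$ appears. Take an arm $z$ counted by $\rho_i$, and let $Z$ be the waiting time for a draw in $B\cup\{z\}$. Then $D_i\ge Z$, and $Z$ has conditional mean at least $N/(b_i+1)$.

The arm $z$ is counted by $\rho$ if $z_0$ appears before it. Exchanging $z$ and $z_0$ in the future draws preserves both their law and $Z$. Summing over $z$ therefore gives
$$\mathbb E[\rho D_i\mid\mathcal G_i]\ge\frac{\rho_iN}{2(b_i+1)}.$$
So the sum in the lemma is at most $4\mathbb E[\rho\tau]$.

Consider the arm whose first draw leaves $u$ arms undrawn. It is never drawn again with probability $1/(u+1)$. Given this event, each later wait with $k$ undrawn arms has mean $N/(k+1)\le N/k$, and the earlier waits are unchanged. The conditional mean of $\tau$ is thus at most $NH_N$. Summing over $u=0,\dots,N-1$ gives $\mathbb E[\rho\tau]\le NH_N^2$. ∎

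### 5.4 Proof of Theorem 5

*Proof of Theorem 5.* By Lemmas 9 and 3, with high probability some realizing means give linear regret to $(1-o(1))f$ players. By Theorem 2, these players lie in $V$. Lemma 8 gives $\mathbb E|V|\le(1+o(1))f$. Since $|V|\ge0$, these two bounds force $|V|/f\to1$ in probability. ∎

Both lemmas use a walk through the stable matchings. Throughout, put
$$L=\log N,\qquad w=\sqrt{\log L},\qquad S=\lceil2NL\rceil,\qquad\lambda=\lceil N^{4/5}\rceil.$$

Let $m$ be stable and let arm $j$ have partner $q$. Define $\operatorname{next}_m(j)$, if it exists, as the arm that $q$ likes best among those that strictly prefer $q$ to their partners. A cycle of $\operatorname{next}_m$ is a *rotation*. Applying it moves the partner of each of its arms to the next arm. This preserves stability by Lemma 12(a).

**The walk.** Fix an arm $j_0$. First run GS with thresholds, which takes $\tau$ draws. Then maintain a matching $m$, initially $m^*$, and a path of distinct arms $(j_0,\dots,j_k)$, initially $(j_0)$. At each step, the partner $q$ of the last arm $j_k$ draws an arm $j$.

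1. If $j$ does not strictly prefer $q$ to its partner, nothing changes.
2. If it does, and $j$ is off the path, append $j$.
3. If it does, and $j=j_\ell$, apply the rotation $(j_\ell,\dots,j_k)$ and delete these arms from the path. Put $j_\ell$ back if $\ell=0$, or if it prefers the partner of $j_{\ell-1}$ to $q$.

The walk has the following invariant.

> **(I)** The matching $m$ is stable, and every player has drawn its own arm. The pairs $(q,j)$ in which $q$ has drawn $j$ and $j$ strictly prefers $q$ to its partner are exactly the pairs (partner of $j_\ell$, $j_{\ell+1}$) for $\ell<k$.

This holds after GS, when each arm holds its best drawer. Since drawn arms are preferred to undrawn arms, (I) implies $j_{\ell+1}=\operatorname{next}_m(j_\ell)$. It also implies that the arm drawn in cases 2 and 3 is $\operatorname{next}_m(j_k)$. So case 3 does apply a rotation. Afterwards every arm in the rotation holds its best drawer, except possibly $j_\ell$, which is then put back. Thus (I) is preserved.

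**Marks.** Take the scores to be independent and uniform on $[0,1]$, and reveal $\pi_{j,q}$ when $q$ first draws $j$. This score is the *mark* of the draw. If $q$ has drawn $j$ before, call the draw *repeated* and give it a fresh uniform mark, which the walk ignores. The pairs (arm, mark), including those from GS, are then independent and uniform. A draw is a *record* if its mark exceeds all earlier marks at its arm. Lemma 10 below collects routine estimates for the walk.

**Lemma 8.** $\mathbb E|V|\le(1+o(1))f$.

*Proof.* Suppose the partner of $j_0$ in $m^*$ is vulnerable. Take a rooted stable matching $m'$ in which that player is worse off. By Lemma 11, $j_0$ strictly prefers $m'$ to $m^*$.

Until the first rotation containing $j_0$, we can apply Lemma 12(b) along the path. It shows that $\operatorname{next}_m(j_k)$ exists and that the drawer $q$ likes it at least as much as $m'_q$. By (I), $q$ has not drawn this arm, so it has not drawn $m'_q$ either. The same holds for every drawer during GS, by Lemma 5.

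Consequently the first rotation containing $j_0$ occurs at a finite draw $\sigma>\tau$, and a root $z$ of $m'$ appears at most once among the first $\sigma$ draws. As $j_0$ has been drawn twice by then, $z\ne j_0$. By (I), draw $\sigma$ is a record at $j_0$ unless $j_0$ has had a repeated draw.

Put $s_0=\lfloor N(L-w)\rfloor$. For $t\le S$, let
$$g(t)=\mathbb P\big(\mathrm{Bin}(t,1/N)\le1\big)=O(Le^{-t/N}).$$
Each of the following events has probability $o(1/L)$:

- $\tau\le s_0$, which has probability at most $\exp(-(1+o(1))e^w)$ by Lemma 14(a);
- $j_0$ has a repeated draw by time $S$, by Lemma 10;
- some arm appears at most once by time $S$, which has probability at most $Ng(S)$.

Outside these events, there is a $t\in[s_0,S)$ such that draw $t+1$ is a record at $j_0$, and some $z\ne j_0$ appears at most once in the first $t$ draws.

We use $\mathbb E[1/(1+\mathrm{Bin}(n,p))]\le1/((n+1)p)$. It shows that draw $t+1$ is a record at $j_0$ with probability at most $1/t$. The same bound holds given the positions of at most one earlier draw of $z$, because at least $t-1$ earlier draws are then uniform on the other $N-1$ arms. Hence the partner of $j_0$ is vulnerable with probability at most
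$$o(1/L)+\frac1{s_0}\sum_{t=s_0}^{S}\min\{1,Ng(t)\}
\le o(1/L)+\frac{N(\log L+w+O(1))}{s_0}.$$
Here we split the sum at $t=N(L+\log L)$. The right side is $(1+o(1))\log L/L$. Summing over the $N$ choices of $j_0$ proves the lemma. ∎

For the lower bound, we stop the walk shortly before the last root disappears. We then show that the player at a surviving root is enough, alone, to hold almost all the changes in place.

**Lemma 9.** *With high probability, there are a player $h$ and a set $W$ of $(1-o(1))f$ players such that $m_i\ne m_i^*$ for all $i\in W$ and all $m\in M^h$.*

*Proof.* Put $s_1=\lceil N(L+w)\rceil$ and $s_2=\lfloor N(L+\log L-w)\rfloor$. Stop after $s_2$ draws in total.

*A root survives.* By Lemma 14(b), with high probability $\tau\le s_1$ and some arm $z$ has been drawn exactly once. Also $z\ne j_0$ with high probability. Choose $z$ by smallest label, and let $h$ be its drawer. The arm $z$ never joins the path, and any player preferring it to its own arm would have drawn it. So in every visited matching, $z$ is a root with partner $h$.

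*Many arms change partners.* Let $Y$ count the arms whose largest mark arrives after time $s_1$. By exchangeability,
$$\mathbb EY=N(1-s_1/s_2)\big(1-(1-1/N)^{s_2}\big)=(1-o(1))f.$$
Changing one pair (arm, mark) changes $Y$ by at most two. The Efron-Stein inequality gives $\operatorname{Var}Y\le2s_2=o(f^2)$.

An arm counted by $Y$ with no repeated draw has triggered case 2 or case 3. It has therefore been rotated, or it lies on the final path. By Lemma 10, at least $(1-o(1))f$ arms have been rotated, with high probability.

*Most of these arms lie in rotations that $h$ can hold in place.* Discard the arms drawn by $h$, of which there are at most $N^{1/3}$. Discard also the arms with two marks within $L^{-5}$ of each other. Their expected number is at most
$$N\binom{s_2}2N^{-2}\cdot2L^{-5}=O(N/L^3).$$
Group the remaining rotated arms by the first rotation that contains them. By Lemma 10, with high probability there are at most $N^{2/3}$ groups. Discard the groups with fewer than $L^7$ arms. With high probability, only $o(f)$ arms have been discarded in all.

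Condition on the history. For the remaining arms $j$, the scores $\pi_{j,h}$ are unrevealed, so they are independent and uniform. Call $j$ *pinned* if $\pi_{j,h}$ lies between the scores of its partners just before and just after its first rotation. Each remaining arm is pinned with probability at least $L^{-5}$. Thus every remaining group contains a pinned arm, except with probability at most $Ne^{-L^2}$.

*One pinned arm holds its whole rotation in place.* Let $j$ be pinned, and let its first rotation lead from $m^-$ to $m^+$. Lemma 4, applied to $m^+$, shows that $j$ is closed to $h$. Take any $m'\in M^h$. The arm $j$ prefers its partner in $m'$ to $h$, and prefers $h$ to its partner in $m^-$.

Now apply Lemma 12(b) around the rotation. Every arm in it strictly prefers $m'$ to $m^-$. Arms only improve along the walk, so each also strictly prefers $m'$ to $m^*$. We may therefore take $W$ to be the partners in $m^*$ of the remaining arms. ∎

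**Lemma 10.** *During the first $S$ draws, with probability $1-O(N^{-3})$, no player draws more than $N^{1/3}$ times and the path never has more than $2\lambda$ arms. The expected number of repeated draws of any fixed arm is $O(LN^{-2/3})$. The expected number of rotations is $O(L\sqrt N)$.*

*Proof.* Call a probability *negligible* if it is smaller than every fixed power of $1/N$. Call an arm *hard* once it has a mark above $1-N^{-1/4}$. The number of such marks is binomial with mean $O(N^{3/4}L)$. So more than $\lambda/4$ arms become hard only with negligible probability.

Stop the analysis if this happens, or if a player exceeds $N^{1/3}$ draws. Call a draw *strong* if it is not repeated, its arm is neither $j_0$ nor already hard, and its mark exceeds $1-N^{-1/4}$. Before stopping, each draw is strong with conditional probability at least $N^{-1/4}/2$.

*Draws per player.* After a strong draw of $j$, player $q$ is the best drawer of $j$ until someone else draws $j$. We claim that $q$ does not draw in the meantime. During GS, it is held by $j$. During the walk, (I) leaves two possibilities. Either $q$ is the partner of $j$ and $j$ is off the path, or $q$ is the partner of a path arm other than the last. The claim follows.

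Each draw hits the arm of $q$'s latest strong draw with probability $1/N$. So the number of strong draws by $q$ is stochastically at most $1+\mathrm{Bin}(S,1/N)$, which exceeds $L^2$ with negligible probability. On the other hand, by the Chernoff bound, $\lfloor N^{1/3}\rfloor$ draws by $q$ include at least $N^{1/12}/4>L^2$ strong ones, except with negligible probability. A union bound over players proves the first assertion.

*Path length.* The path grows by at most one arm per draw. If it exceeds $2\lambda$ arms, consider the last earlier time at which it had exactly $\lambda$. None of the next $\lambda$ draws is a strong draw of one of these $\lambda$ arms, since that would cut the path to at most $\lambda$ arms.

At each draw, at least $\lambda/2$ of these arms are eligible for a strong draw. A union bound over starting times gives probability at most $S\exp(-\lambda^2N^{-5/4}/2)$, which is negligible.

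*Repeated draws.* A fixed arm has at most $S/N$ drawers in expectation. Each makes at most $N^{1/3}$ further draws before stopping, and each such draw hits the arm with probability $1/N$. The expected number of repeats is thus at most $SN^{-5/3}$, plus a negligible term.

*Rotations.* A rotation with at most $\sqrt N$ arms requires a draw among the last $\sqrt N$ arms of the path. The expected number of these is at most $S/\sqrt N$. Each move of a player to a new arm corresponds to a different draw, so there are at most $S/\sqrt N$ longer rotations. ∎

## 6 Conclusion

We have shown that the pessimal benchmark greatly understates what optimism achieves. UCB-GS settles only on rooted stable matchings. In uniformly random markets, these agree with the player-optimal matching for almost everyone, and we have determined the number of exceptions to first order. The exceptional fraction, $\log\log N/\log N$, vanishes slowly, so scheduled exploration as in ETGS remains valuable when every player must be protected.

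Two questions remain open. Our lower bound chooses the means after seeing the rankings, and we do not know how many players suffer linear regret when the means are themselves independent and uniform. We also do not know whether the bound $O(\log^3N)$ for arbitrary arm rankings can be reduced to $O(\log N)$.

## References

- I. Ashlagi, Y. Kanoria, J. Leshno (2017). Unbalanced random matching markets: the stark effect of competition. *J. Political Economy* 125.
- A. Athanasopoulos, A.-M. George, C. Dimitrakakis (2025). Probably correct optimal stable matching for two-sided markets under uncertainty. arXiv:2501.03018.
- L. Cai, C. Thomas (2022). The short-side advantage in random matching markets. *SOSA*; arXiv:1910.04406.
- S. Das, E. Kamenica (2005). Two-sided bandits and the dating market. *IJCAI*.
- D. Dubhashi, D. Ranjan (1998). Balls and bins: a study in negative dependence. *Random Structures & Algorithms* 13.
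- P. Erdős, A. Rényi (1961). On a classical problem of probability theory. *Publ. Math. Inst. Hungar. Acad. Sci.* 6.
- H. Ergin (2002). Efficient resource allocation on the basis of priorities. *Econometrica* 70.
- D. Gale, L. Shapley (1962). College admissions and the stability of marriage. *Amer. Math. Monthly* 69.
- D. Gusfield, R. Irving (1989). *The Stable Marriage Problem: Structure and Algorithms*. MIT Press.
- N. Immorlica, M. Mahdian (2005). Marriage, honesty, and stability. *SODA*.
- O. Kesten (2010). School choice with consent. *Quarterly J. Economics* 125.
- D. Knuth (1976). *Mariages stables*. Presses de l'Université de Montréal.
- D. Knuth, R. Motwani, B. Pittel (1990). Stable husbands. *Random Structures & Algorithms* 1.
- F. Kong, S. Li (2023). Player-optimal stable regret for bandit learning in matching markets. *SODA*; arXiv:2307.10890.
- F. Kong, Z. Wang, S. Li (2024). Improved analysis for bandit learning in matching markets. *NeurIPS*.
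- R. Kupfer (2026). One strategic woman: sharp ranks and a persistent core. arXiv:2611.06175.
- L. Liu, H. Mania, M. Jordan (2020). Competing bandits in matching markets. *AISTATS*; arXiv:1906.05363.
- J. Ortega, G. Ziegler, R. P. Arribillaga, G. Zhao (2024). The large and likely inefficiency of stable matching mechanisms. arXiv:2407.19831, revised version.
- B. Pittel (1989). The average number of stable matchings. *SIAM J. Discrete Math.* 2.
- A. Roth, M. Sotomayor (1990). *Two-Sided Matching*. Cambridge University Press.
- Q. Tang, J. Yu (2014). A new perspective on Kesten's school choice with consent idea. *J. Economic Theory* 154.
- L. Wilson (1972). An analysis of the stable marriage assignment algorithm. *BIT* 12.
- Y. Zhang, S. Wang, Z. Fang (2022). Matching in multi-arm bandit with collision. *NeurIPS*.

## Appendix A Technical Lemmas

**Lemma 11** (decomposition lemma; Knuth, 1976; Roth and Sotomayor, 1990). *Let $m$ and $m'$ be stable. Both map the set of players who strictly prefer $m$ to $m'$ onto the set of arms that strictly prefer $m'$ to $m$.*

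The next lemma is standard (Gusfield and Irving, 1989). We include a proof in our notation.

**Lemma 12.** *Let $N=K$ and let $m$ be stable.*

*(a) Applying a rotation to $m$ gives a stable matching.*

*(b) Let $m'$ be stable. Suppose arm $j$, with partner $q$ in $m$, strictly prefers $m'$ to $m$. Then $j'=\operatorname{next}_m(j)$ exists, $q$ likes $j'$ at least as much as $m'_q$, and $j'$ strictly prefers $m'$ to $m$.*

*Proof.* (a) No arm becomes worse off, so an unmoved player cannot block. If a moved player prefers some arm to its new one, then by the definition of $\operatorname{next}_m$ that arm did not strictly prefer the player to its old partner. It therefore does not strictly prefer the player to its current partner.

(b) By Lemma 11, $q$ strictly prefers $m$ to $m'$, and the arm $m'_q$ strictly prefers $q$ to its partner in $m$. This gives the first two claims, and also the third if $j'=m'_q$. Otherwise, by stability of $m'$, the arm $j'$ prefers its partner in $m'$ to $q$. It prefers $q$ to its partner in $m$, and the third claim follows. ∎

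**Lemma 13** (Ergin, 2002, Theorem 1, for unit capacities). *If the arm rankings have no cycle, then for all player rankings the GS outcome is Pareto efficient for the players.*

**Lemma 14.** *In independent uniform draws from $N$ arms, let $\tau_k$ be the first time at which every arm has been drawn at least $k$ times.*

*(a) (Negative association; Dubhashi and Ranjan, 1998.) For every integer $s\ge0$,*
$$\mathbb P(\tau_1\le s)\le\big(1-(1-1/N)^s\big)^N\le\exp\big(-N(1-1/N)^s\big).$$

*(b) (Erdős and Rényi, 1961.) For fixed $k$, the variable $\tau_k/N-\log N-(k-1)\log\log N$ converges in distribution to a finite random variable.*
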